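# Linear Regression With Random Inputs and Arbitrary Finite-Power Noise: The Exact Asymptotic Minimax Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear regression with independent identically distributed inputs that have known mean, known covariance $B>0$, and finite fourth moment. The noise has bounded average power and is independent of the current input, but it may be deterministic or react to past inputs. For a constant parameter and noise with marginal law $F$, we construct a recursive estimate with error matrix at most $n^{-1}V(F)B^{-1}+o(n^{-1})$, where $V$ is the concave envelope of the inverse Fisher information. The algorithm uses no information about the noise. No estimate has a smaller worst-case constant over noises whose marginal law is $F$ or a small translate of $F$. For noise bounded by $C$, the minimax constant is $C^2/\pi^2$, whereas randomized stochastic approximation gives $C^2$. For a randomly fluctuating parameter, we find the minimax covariance when the input law and the second-moment bounds on the disturbances are known.**

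***Index Terms*—Arbitrary noise, Fisher information, linear regression, minimax estimation, randomized algorithm.**

## I. Introduction

Suppose that a vector $\theta$ is to be estimated from known inputs $\varphi_n$ and observations

$$y_n=\varphi_n^{\mathrm T}\theta+v_n .$$

When the inputs are random, the noise need not be centered, independent, or even random. It may be produced by a jammer who has seen everything except the current input. For independent identically distributed (i.i.d.) inputs with covariance $B$ and noise with $\mathrm Ev_n^2\le\sigma^2$, Granichin [1, Th. 2] showed that a linear stochastic approximation algorithm has error matrix at most $n^{-1}\sigma^2B^{-1}+o(n^{-1})$.

Gaussian white noise shows that no better bound can be given in terms of $\sigma$ alone. But the motivating example, unknown-but-bounded noise, is not Gaussian. This leaves open what accuracy is attainable for such noise when nothing is assumed about its dependence.

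The main contribution of this note is an answer for every marginal noise law $F$ of finite variance. We assume a constant parameter and i.i.d. inputs with known mean and covariance and finite fourth moment. We show that $\sigma^2$ can be replaced by

$$V(F)=\sup\Big\{\int \frac{\nu(dG)}{\mathcal I(G)}:\ \int G\,\nu(dG)=F\Big\},$$

where $\mathcal I$ is the Fisher information for location. One recursive algorithm achieves this for all $F$, and it is asymptotically never worse than the algorithm of [1]. The constant is minimax; if the inputs are not centered, the lower bound uses arbitrarily small translates of $F$. The constant is strictly below the variance unless $F$ is a mixture of normal laws with a common mean. For $|v_n|\le C$, the bound of [1] is divided by $\pi^2$, and this factor is the best possible.

Regression with arbitrary noise and centered random inputs was studied by Goldenshluger and Polyak [2]. The same model appears in semiparametric bandits [3], where Kim, Kim, and Oh [4] obtained finite-sample bounds of optimal order for a linear estimate under history-dependent bounded noise. These works do not determine the minimax constant for bounded noise. Ghosh *et al.* [5] analyzed a rank estimate for binary inputs and a fixed noise sequence with a sufficiently regular empirical distribution.

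For i.i.d. noise, the role of the Fisher information is classical. The minimax theory is due to Huber [6] and, for recursive identification, to Polyak and Tsypkin [7]. It is well known that the least information of a law on $[-C,C]$ is $\pi^2/C^2$; see, e.g., [8]. Noise generated by a forming filter is treated in [9]. Estimates that adapt to an unknown law of independent errors are given in [10]–[12]. The new point here is an exact constant that holds without independence or stationarity, and under feedback from past inputs.

Our algorithm borrows the score matching loss [11], [13], exponential weights [14], and the multipliers and window benchmarks of online optimization with long-term constraints [15], [16]. Mannor, Tsitsiklis, and Yu [17] found that in constrained online learning an envelope of the hindsight optimum is attainable, although the optimum itself need not be. The functional $V$ is a statistical counterpart of their envelope.

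Section II gives the assumptions and the properties of $V$. Section III contains the algorithm, the upper bound (Theorem 1), and the lower bound (Theorem 2). Section IV sharpens the remaining case of [1, Th. 2], that of a fluctuating parameter (Theorem 3). Examples follow in Section V, and all proofs are in the Appendix.

## II. Problem Formulation and Main Assumptions

We use the model of [1]:

$$y_n=\varphi_n^{\mathrm T}(\theta+w_n)+v_n,\qquad n=1,2,\ldots\tag{1}$$

Here $\varphi_n,w_n\in\mathbb R^d$, and an estimate at time $n$ is a measurable function of $(\varphi_k,y_k)_{k\le n}$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by $\varphi_1,\dots,\varphi_n$, $w_1,\dots,w_n$, and $v_1,\dots,v_{n+1}$. Symmetric matrices are compared as quadratic forms.

A) The inputs are identically distributed, with known mean $\mu$, known covariance $B>0$, and $\mathrm E\|\varphi_n\|^4<\infty$. Each $\varphi_n$ is independent of the $\sigma$-algebra generated by $\mathcal G_{n-1}$ and $w_n$. We put $\Delta_n=\varphi_n-\mu$.

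B) Each $w_n$ is independent of $\mathcal G_{n-1}$, with $\mathrm Ew_n=0$ and $\mathrm Ew_nw_n^{\mathrm T}\le Q$. For some $\sigma>0$ and all $n$, we have $n^{-1}\sum_{k\le n}\mathrm Ev_k^2\le\sigma^2$.

Theorem 2 of [1] also requires that $\Delta_n$ be symmetrically distributed and that $\mathrm Ev_n^2\le\sigma^2$ for each $n$. For a gain $\Gamma>0$ such that $-\Gamma B+I/2$ is Hurwitz, it bounds the error matrix by $n^{-1}S+o(n^{-1})$, where

$$\begin{gathered}\Gamma BS+SB\Gamma-S=\Gamma R\Gamma,\\ R=\big(\sigma^2(1+\rho\|\mu\|^2)+\|\mu\|^2\operatorname{Tr}Q\big)B+\mathrm E\{\Delta_1\Delta_1^{\mathrm T}Q\Delta_1\Delta_1^{\mathrm T}\},\quad\rho>0.\end{gathered}\tag{2}$$

The best gain is $\Gamma=B^{-1}$, which also needs $B$ to be known. For $Q=0$ it gives $\sigma^2B^{-1}$ as $\rho\to0$.

Let $\mathcal P$ be the space of probability laws on $\mathbb R$ with the weak topology. Write $G[f]=\int f\,dG$ and $m(G)=G[x^2]$. The *average marginal law* of the noise is

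$$F_n=\frac1n\sum_{k=1}^n\operatorname{Law}(v_k).$$

For deterministic noise this is the empirical distribution. Define

$$U(G)=\inf\{G[\psi^2]:\ \psi\in C_c^1(\mathbb R),\ G[\psi']=1\}.\tag{3}$$

By [6, Th. 4.2], $U(G)>0$ if and only if $G$ has an absolutely continuous density $p$ with $\mathcal I(G)=\int(p'/p)^2p<\infty$, and then $U(G)=1/\mathcal I(G)$. The *barycenter* of a probability measure $\nu$ on $\mathcal P$ is the law $\int G\,\nu(dG)$. We set

$$V(F)=\sup\Big\{\int U\,d\nu:\ \nu\text{ has barycenter }F\Big\}.\tag{4}$$

*Proposition 1:* Let $m(F)<\infty$.

a) The supremum in (4) is attained, and $V$ is translation invariant.

b) $V(F)\le\operatorname{Var}F$. Equality holds if and only if $F$ is a mixture of normal laws with a common mean, zero variance being allowed.

c) If $F$ is concentrated on finitely many disjoint closed intervals, each of length at most $2C$, then $V(F)\le C^2/\pi^2$. Equality holds for the density $C^{-1}\cos^2(\pi x/2C)$ on $[-C,C]$.

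d) If $F$ is singular with respect to Lebesgue measure, then $V(F)=0$.

## III. Estimation of a Constant Parameter

In this section $Q=0$. We start from the linear recursion

$$\tilde\theta_n=\tilde\theta_{n-1}+n^{-1}g(\varphi_n)r_n,\qquad r_n=y_n-\varphi_n^{\mathrm T}\tilde\theta_{n-1},\tag{5}$$

with nonrandom $\tilde\theta_0$ and $g(x)=g_0(x):=B^{-1}(x-\mu)$. This is the algorithm of [1] with its best gain. Our estimate adds a correction:

$$z_n=z_{n-1}+n^{-1}\big(B^{-1}\Delta_nh_n(r_n)-z_{n-1}\big),\qquad \hat\theta_n=\tilde\theta_n+\Pi_n(z_n).\tag{6}$$

Here $z_0=0$, $\Pi_n$ is the projection onto the ball of radius $n^{-19/40}$ about the origin, and the function $h_n$ is chosen from $r_1,\dots,r_{n-1}$.

The correction is meant to replace the noise $v_n$ by $v_n+h_n(v_n)$. It also changes the accumulated gain of the algorithm by

$$A_n=\sum_{k=1}^nh_k'(r_k),\qquad A_0=0,$$

a quantity that the jammer can influence. We therefore choose $h_n$ to reduce the noise power while keeping $A_n=o(n)$ on every trajectory.

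Let $f_1=0,f_2,f_3,\dots$ enumerate the functions $p(x)(T^2-x^2)_+^3$, where $T$ is a positive integer and $p$ is a polynomial with rational coefficients. Put $K_j=1+\ln j$ and

$$H_j=\big\{f_i:\ i\le K_j,\ \operatorname{supp}f_i\subset[-K_j,K_j],\ \max(|f_i|,|f_i'|,|f_i''|)\le K_j\big\}.$$

These finite sets increase, contain $0$, and eventually contain each $f_i$. Divide time into blocks $\mathcal T_j=\{n_{j-1}+1,\dots,n_j\}$ with $n_j=j(j+1)/2$, so that block $j$ has length $j$. Write $q_f(x)=(x+f(x))^2-x^2$. For $k\in\mathcal T_j$, define

$$\begin{gathered}\lambda_j=j^{-7/4}A_{n_{j-1}},\qquad \ell_k(f)=q_f(r_k)+\lambda_jf'(r_k),\\ h_k=\sum_{f\in H_j}p_k(f)f,\qquad p_k(f)\propto\exp\Big(-j^{-3/4}\sum_{i\in\mathcal T_j,\ i<k}\ell_i(f)\Big),\end{gathered}\tag{7}$$

where the weights $p_k(f)$ sum to one. Let

$$M_n=n\,\mathrm E\{(\hat\theta_n-\theta)(\hat\theta_n-\theta)^{\mathrm T}\}.$$

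*Theorem 1:* Let Assumptions A) and B) hold with $Q=0$. Then the estimates (5)–(7) converge to $\theta$ almost surely and have the following properties.

i) $M_n\le\big(m(F_n)+o(1)\big)B^{-1}\le(\sigma^2+o(1))B^{-1}$.

ii) If $F_n\to F$ weakly, then

$$M_n\le\big(V(F)+m(F_n)-m(F)+o(1)\big)B^{-1}.$$

In particular, if every $v_n$ has law $F$, then $M_n\le(V(F)+o(1))B^{-1}$.

iii) Let $\mathcal F\subset\mathcal P$ be a compact set on which $x^2$ is uniformly integrable. Then

$$M_n\le\Big(\sup_{F\in\mathcal F}V(F)+o(1)\Big)B^{-1},$$

uniformly over bounded sets of $\theta$ and over all noises with $F_n\in\mathcal F$ that satisfy A) and B) with a given $\sigma$.

For the linear estimate $\tilde\theta_n$, the normalized error matrix *equals* $m(F_n)B^{-1}+o(1)$, by Lemma 1 below. Thus i) compares the two algorithms for each individual noise.

*Remark:* If the $v_n$ are i.i.d. with law $F$, the proof gives ii) with $U(F)$ in place of $V(F)$. Protection against feedback therefore does not sacrifice the classical Fisher information bound.

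The next theorem shows that $V$ cannot be reduced.

*Theorem 2:* Let the inputs be as in A), let $w_n=0$, and let $m(F)<\infty$. There is an exchangeable sequence $\{u_n\}$ with marginal law $F$, independent of the inputs, with the following property. Fix $\theta_0$ and $\delta>0$, and let the noise be $v_n=u_n-\mu^{\mathrm T}(\theta-\theta_0)$. Then, for all estimates $\check\theta_n$ and all $a\in\mathbb R^d$,

$$\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le\delta}n\,\mathrm E\big(a^{\mathrm T}(\check\theta_n-\theta)\big)^2\ge V(F)\,a^{\mathrm T}B^{-1}a .$$

For centered inputs, this noise has marginal law exactly $F$. In general its law is a translate of $F$ by at most $\delta\|\mu\|$. Theorem 1 iii) applies to this family of translates, so the two bounds match.

*Corollary 1 (unknown-but-bounded noise):* Let $w_n=0$, let $\Theta$ be a ball of positive radius, and let $\mathcal N_C$ be the class of noises that satisfy A) and $|v_n|\le C$ for all $n$. Then, for every $a\in\mathbb R^d$,

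$$\lim_{n\to\infty}\ \inf_{\check\theta_n}\ \sup_{\theta\in\Theta,\ \{v_k\}\in\mathcal N_C}n\,\mathrm E\big(a^{\mathrm T}(\check\theta_n-\theta)\big)^2=\frac{C^2}{\pi^2}\,a^{\mathrm T}B^{-1}a .$$

The estimates (5)–(7), which do not use $C$, attain this limit. The limit is the same if only deterministic noise sequences are allowed.

## IV. Estimation Under Parameter Fluctuations

For $Q\ne0$, the disturbance $\varphi_n^{\mathrm T}w_n$ depends on the current input, and a nonlinear correction can be biased. The bound (2) can instead be sharpened by changing $g$. Suppose that the input law, $\sigma$, and $Q$ are known. With $\varphi=\varphi_1$, put

$$s^2(x)=\sigma^2+x^{\mathrm T}Qx,\qquad \mu_*=\frac{\mathrm E\{\varphi/s^2(\varphi)\}}{\mathrm E\{1/s^2(\varphi)\}},$$

$$J=\mathrm E\,\frac{(\varphi-\mu_*)(\varphi-\mu_*)^{\mathrm T}}{s^2(\varphi)},\qquad g_*(x)=J^{-1}\frac{x-\mu_*}{s^2(x)} .$$

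The matrix $J$ is positive definite because $B$ is. This weighted centering is the efficient one for heteroskedastic partially linear regression with i.i.d. data, due to Chamberlain [18]. It remains optimal under arbitrary noise.

*Theorem 3:* Let A) and B) hold, and let $\Theta$ be a ball of positive radius.

i) The recursion (5) with $g=g_*$ satisfies $n\,\mathrm E\{(\tilde\theta_n-\theta)(\tilde\theta_n-\theta)^{\mathrm T}\}\le J^{-1}+o(1)$, uniformly over $\theta\in\Theta$ and the disturbances allowed by A) and B).

ii) For all estimates $\check\theta_n$ and all $a$, we have $\liminf_n\sup n\,\mathrm E(a^{\mathrm T}(\check\theta_n-\theta))^2\ge a^{\mathrm T}J^{-1}a$, where the supremum is over the same set.

iii) Under the conditions of [1, Th. 2], $J^{-1}\le S$. Equality is possible only if $g_*(\varphi)=g_0(\varphi)$ almost surely.

## V. Examples

Table I gives the coefficient of $n^{-1}B^{-1}$ in the error matrix for a constant parameter. The last three noises are those used in the filtering experiments of [1]. The entries follow from Theorem 1, the Remark, and Proposition 1; they are not simulation results. A zero means that the error matrix is $o(n^{-1})$.

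**TABLE I. Asymptotic error coefficients**

| Noise | Linear algorithm (5) | Algorithm (5)–(7) |
|---|---|---|
| Worst case with $N(0,1)$ marginals | $1$ | $1$ |
| Worst case with values in $[-2,2]$ | $4$ | $4/\pi^2\approx0.405$ |
| I.i.d. uniform on $[-2,2]$ | $4/3$ | $0$ |
| $0.1\sin n+1.9\operatorname{sign}(50-n\bmod100)$ | $\approx3.6$ | $\le0.01/\pi^2$ |
| Constant, $2$ or $-2$ | $4$ | $0$ |

To illustrate Theorem 3, take $d=1$, standard normal inputs, and $Q>0$. The best value of $S$ in (2) is $\sigma^2+3Q$, while $J=\mathrm E\{\varphi^2/(\sigma^2+Q\varphi^2)\}$. The ratio $S/J^{-1}$ tends to $3$ as $\sigma\to0$.

## VI. Concluding Remarks

Under A) and B) with a constant parameter, the worst-case cost of arbitrary dependence is the passage from the inverse Fisher information to its concave envelope. An optimal jammer draws a law at random and then sends i.i.d. noise from it. To first order, watching past inputs gives no further advantage.

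The results are asymptotic. We prove no rate for the remainders in Theorem 1 ii) and iii), and the slow growth of $H_j$ was chosen for the proof rather than for practical use. For $Q\ne0$, we have found the minimax covariance over the class B), but not for each marginal law separately.

## Appendix

Below, $c$ denotes constants that depend only on the input law, $\sigma$, $Q$, and a bound on $\|\tilde\theta_0-\theta\|$. We use two standard facts. A family of probability measures on $\mathcal P$ is tight if its barycenters are tight, and the barycenter depends continuously on the measure. We begin with three lemmas.

*Lemma 1:* Let A) and B) hold, and let $g$ be $g_0$ or $g_*$. Put $e_n=\tilde\theta_n-\theta$ and

$$\xi_k=g(\varphi_k)(v_k+\varphi_k^{\mathrm T}w_k)+\big(I-g(\varphi_k)\varphi_k^{\mathrm T}\big)e_{k-1}.$$

Then the $\xi_k$ are martingale differences with respect to $\{\mathcal G_k\}$, and $ne_n=\sum_{k\le n}\xi_k$. Moreover, $e_n\to0$ almost surely, and for every nonincreasing sequence $b_k\ge0$,

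$$\mathrm E\|e_n\|^2\le\frac c{n+1},\qquad\sum_{k\le n}b_k\mathrm E\|\xi_k\|^2\le c\sum_{k\le n}b_k,\tag{8}$$

$$\mathrm E\Big\|\sqrt n\,e_n-\frac1{\sqrt n}\sum_{k\le n}g(\varphi_k)(v_k+\varphi_k^{\mathrm T}w_k)\Big\|^2\le\frac{c\ln(n+1)}n.\tag{9}$$

*Proof:* Both choices of $g$ satisfy $\mathrm Eg(\varphi)=0$, $\mathrm Eg(\varphi)\varphi^{\mathrm T}=I$, and $\|g(x)\|\le c(1+\|x\|)$. Recursion (5) reads $ke_k=(k-1)e_{k-1}+\xi_k$. Since $v_k$ and $e_{k-1}$ are $\mathcal G_{k-1}$-measurable, the assumptions give

$$\mathrm E\{\xi_k\mid\mathcal G_{k-1}\}=0,\qquad \mathrm E\|\xi_k\|^2\le c\big(1+\mathrm Ev_k^2+\mathrm E\|e_{k-1}\|^2\big).$$

Hence $x_n:=n^2\mathrm E\|e_n\|^2=\sum_{k\le n}\mathrm E\|\xi_k\|^2$ satisfies $x_n\le cn+c\sum_{1\le k<n}x_k/k^2$. Gronwall's inequality gives $x_n\le cn$, and summation by parts then gives (8).

Taking $b_k=k^{-2}$ and applying the martingale strong law shows that $e_n\to0$ almost surely. Finally, the terms $(I-g(\varphi_k)\varphi_k^{\mathrm T})e_{k-1}$ are martingale differences with second moments at most $c/k$. This gives (9). ∎

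For $G\in\mathcal P$, define

$$D_j(G)=\max_{s=\pm1}\ \min\big\{G[q_f]:\ f\in H_j,\ \text{and } f=0\text{ or }sG[f']>0\big\}.$$

If $f$ lies in the convex hull of $H_j$, then $q_f$ vanishes outside $[-K_j,K_j]$, and

$$-K_j^2\le q_f\le3K_j^2,\qquad|q_f'|\le6K_j^2.\tag{10}$$

*Lemma 2:* Each $D_j$ is upper semicontinuous, and $-K_j^2\le D_j\le0$. The sequence $D_j$ decreases to a function $D$, and $D(G)=U(G)-m(G)$ whenever $m(G)<\infty$.

*Proof:* The inner minimum equals the minimum over $f\in H_j$ of $\min(0,G[q_f])\,\mathbf 1\{sG[f']>0\}$. Each of these is a nonpositive continuous function times the indicator of an open set, so it is upper semicontinuous. The bounds follow from (10), and monotonicity follows from $H_j\subset H_{j+1}$.

Let $m(G)<\infty$. Fix $\chi\in C_c^1$ equal to $1$ near the origin, and put $\zeta_T(x)=x\chi(x/T)$. By dominated convergence, $\zeta_T\to x$ in $L^2(G)$ and $G[\zeta_T']\to1$ as $T\to\infty$.

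Suppose that $f\in C_c^1$ and $G[f']\ge0$. Substituting $(\zeta_T+f)/G[\zeta_T'+f']$ in (3) and letting $T\to\infty$, we get

$$U(G)\le G[(x+f)^2]=m(G)+G[q_f].$$

The term $s=1$ therefore gives $D(G)\ge U(G)-m(G)$.

Conversely, take $\psi\in C_c^1$ with $G[\psi']=1$, a sign $s$, and $0<\varepsilon<1$. For $h=(1+s\varepsilon)\psi-\zeta_T$, as $T\to\infty$ we have

$$sG[h']\to\varepsilon,\qquad G[q_h]\to(1+s\varepsilon)^2G[\psi^2]-m(G).$$

Fix a large $T$ and an integer $T_1$ with $\operatorname{supp}h\subset(-T_1,T_1)$. Approximate $h(x)/(T_1^2-x^2)^3$ in $C^1[-T_1,T_1]$ by rational polynomials. This yields an $f_i$ with

$$sG[f_i']>0,\qquad G[q_{f_i}]\le(1+\varepsilon)^2G[\psi^2]-m(G)+\varepsilon .$$

The function $f_i$ belongs to $H_j$ for all large $j$. Since $s$, $\varepsilon$, and $\psi$ were arbitrary, $D(G)\le U(G)-m(G)$. ∎

The third lemma is deterministic. This is what allows the noise to be arbitrary.

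*Lemma 3:* Apply (7) to any real sequence $r_1,r_2,\dots$. Let $G_j$ be the empirical law of $(r_k)_{k\in\mathcal T_j}$, and define $N=N(n)$ by $n_N\le n<n_{N+1}$. Then, with an absolute constant $c$,

$$|A_n|\le cn^{19/20},\tag{11}$$

$$\frac1n\sum_{k\le n}q_{h_k}(r_k)\le\sum_{j\le N}\frac j{n_N}D_j(G_j)+cn^{-1/10}.\tag{12}$$

*Proof:* Since $|A_{n_{j-1}}|\le K_jj^2/2$, we have $|\lambda_j|\le K_jj^{1/4}/2$. Thus $|\ell_k(f)|\le L_j:=4K_j^2j^{1/4}$ for $k\in\mathcal T_j$ and $f\in H_j$.

We use the standard bound for exponential weights [14, Th. 2.2]. With a finite set $H$, step $\gamma$, and arbitrary losses in $[-L,L]$, the weighted average loss summed over $j$ rounds exceeds the total loss of the best element by at most $\gamma^{-1}\ln|H|+\gamma jL^2/2$. Here this is at most $9K_j^4j^{3/4}$. As $\ell_k$ is convex in $f$,

$$\sum_{k\in\mathcal T_j}\ell_k(h_k)\le j\min_{f\in H_j}\big(G_j[q_f]+\lambda_jG_j[f']\big)+9K_j^4j^{3/4}.$$

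Choose $s$ with $s\lambda_j\le0$. Every $f$ admitted for this $s$ in the definition of $D_j(G_j)$ has $\lambda_jG_j[f']\le0$. So the minimum is at most $D_j(G_j)$. With $\alpha_j=A_{n_j}-A_{n_{j-1}}$, we obtain

$$\sum_{k\in\mathcal T_j}q_{h_k}(r_k)+\lambda_j\alpha_j\le jD_j(G_j)+9K_j^4j^{3/4}.$$

Now $2\lambda_j\alpha_j=j^{-7/4}(A_{n_j}^2-A_{n_{j-1}}^2-\alpha_j^2)$ and $|\alpha_j|\le jK_j$. Because $j^{-7/4}$ decreases,

$$2\sum_{j\le N}\lambda_j\alpha_j\ge N^{-7/4}A_{n_N}^2-K_N^2N^{5/4}.$$

Summing over the blocks gives

$$\sum_{k\le n_N}q_{h_k}(r_k)+\tfrac12N^{-7/4}A_{n_N}^2\le\sum_{j\le N}jD_j(G_j)+10K_N^4N^{7/4}.\tag{13}$$

Using $q_{h_k}\ge-K_N^2$ and $D_j\le0$ in (13), we find $A_{n_N}^2\le22K_N^4N^{15/4}$. The unfinished block changes $A$ by at most $NK_{N+1}$. Since $N\le\sqrt{2n}$ and $15/16<19/20$, (11) follows.

For (12), drop the square in (13) and divide by $n$. The last term becomes $O(K_N^4n^{-1/8})$. Adding the unfinished block, and replacing $1/n$ by $1/n_N$ on the right, costs $O(K_{N+1}^2N/n)$. Both quantities are $O(n^{-1/10})$. ∎

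### Proof of Proposition 1

a) The measures $\nu$ with barycenter $F$ form a compact set. Each is concentrated on laws with $m(G)<\infty$, so by Lemma 2,

$$\int D\,d\nu=\int U\,d\nu-m(F).\tag{14}$$

The function $D$ is nonpositive and upper semicontinuous. Hence the left side is upper semicontinuous in $\nu$ and attains its maximum. Translation invariance is inherited from $U$.

b) Lemma 2 gives $U\le m$, and so $U(G)\le\operatorname{Var}G$ by translation. This is the Cramér–Rao inequality, in which equality holds exactly for normal laws and point masses. Also $\int\operatorname{Var}G\,\nu(dG)\le\operatorname{Var}F$, with equality exactly when $\nu$-almost all $G$ have the same mean. Together with a), this proves the claim.

c) Almost every component $G$ is concentrated on the same intervals as $F$. Let $C'>C$ and $\omega=\pi/(2C')$. Take $\psi\in C_c^1$ equal to $\tan\omega(x-x_i)$ near the $i$th interval, where $x_i$ is its midpoint. With $t=G[\psi^2]$, we have $G[\psi']=\omega(1+t)$. Therefore

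$$U(G)\le\frac t{\omega^2(1+t)^2}\le\frac1{4\omega^2}=\frac{C'^2}{\pi^2}.$$

Now let $C'\downarrow C$. The squared-cosine density has information $\pi^2/C^2$, and $V\ge U$, so equality holds for it.

d) Almost every component of a singular law is singular, and so has $U=0$. ∎

### Proof of Theorem 1

Almost sure convergence follows from Lemma 1 and $\|\hat\theta_n-\tilde\theta_n\|\le n^{-19/40}$.

Fix $n$ and put $K=1+\ln n$. For $k\le n$, the function $h_k$ is $\mathcal G_{k-1}$-measurable, and it and its first two derivatives are bounded by $K$. Also $r_k=v_k-\varphi_k^{\mathrm T}e_{k-1}$, so (8) gives

$$\mathrm E|r_k-v_k|\le ck^{-1/2}.\tag{15}$$

*Step 1: Replacing residuals by the noise.* Let

$$Z=\sqrt n\,z_n=\frac1{\sqrt n}\sum_{k\le n}B^{-1}\Delta_kh_k(r_k),\qquad Z^\circ=\frac1{\sqrt n}\sum_{k\le n}B^{-1}\Delta_kh_k(v_k).$$

With $a_k=h_k'(r_k)$, Taylor's formula gives

$$B^{-1}\Delta_k\big(h_k(v_k)-h_k(r_k)\big)=a_ke_{k-1}+h_k'(v_k)\big(B^{-1}\Delta_k\varphi_k^{\mathrm T}-I\big)e_{k-1}+\rho_k,$$

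$$\|\rho_k\|\le K\big(\|B^{-1}\Delta_k\|\,\|\varphi_k\|^2+\|\varphi_k\|\big)\|e_{k-1}\|^2 .$$

By (8), $\mathrm E\|\rho_k\|\le cK/k$. The middle terms are martingale differences with second moments at most $cK^2/k$. The sums of both kinds of terms therefore have $L^1$ norm at most $cK^2$.

For the first terms, sum by parts and use $e_k-e_{k-1}=(\xi_k-e_{k-1})/k$ and $A_k=A_{k-1}+a_k$:

$$\sum_{k\le n}a_ke_{k-1}=A_ne_n+\sum_{k\le n}\frac{A_ke_{k-1}}k-\sum_{k\le n}\frac{A_{k-1}\xi_k}k-\sum_{k\le n}\frac{a_k\xi_k}k .$$

By (8) and (11), the first two terms on the right have $L^1$ norm at most $cn^{9/20}$. The third is a martingale with second moment at most $c\sum_{k\le n}k^{-1/10}\mathrm E\|\xi_k\|^2\le cn^{9/10}$. The fourth has $L^1$ norm at most $K\sum_{k\le n}(1+\mathrm E\|\xi_k\|^2)/k\le cK^2$. Consequently,

$$\mathrm E\|Z-Z^\circ\|\le cn^{-1/20}.$$

*Step 2: The mean-square expansion.* We have $\sqrt n\,\Pi_n(z_n)=P(Z)$, where $P$ projects onto the ball of radius $n^{1/40}$. Since $P$ is nonexpansive,

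$$\|P(Z)-P(Z^\circ)\|^2\le2n^{1/40}\|Z-Z^\circ\|.$$

Also $\|P(Z^\circ)-Z^\circ\|^2\le n^{-1/20}\|Z^\circ\|^4$. The summands of $Z^\circ$ are martingale differences, so Burkholder's inequality gives $\mathrm E\|Z^\circ\|^4\le cK^4$. Hence $\mathrm E\|P(Z)-Z^\circ\|^2\le cn^{-1/40}$. Combining this with (9),

$$\mathrm E\Big\|\sqrt n(\hat\theta_n-\theta)-\frac1{\sqrt n}\sum_{k\le n}B^{-1}\Delta_k\big(v_k+h_k(v_k)\big)\Big\|^2\le cn^{-1/40}.\tag{16}$$

The factor $v_k+h_k(v_k)$ is $\mathcal G_{k-1}$-measurable. The normalized sum in (16) therefore has second-moment matrix exactly $\beta_nB^{-1}$, where

$$\beta_n=m(F_n)+\frac1n\sum_{k\le n}\mathrm Eq_{h_k}(v_k).$$

By (10), (15), and (12),

$$\beta_n\le m(F_n)+\sum_{j\le N}\frac j{n_N}\mathrm ED_j(G_j)+cn^{-1/10}.\tag{17}$$

Since $D_j\le0$, the numbers $\beta_n$ are bounded. Then (16) and the Cauchy–Schwarz inequality give

$$\|M_n-\beta_nB^{-1}\|\le cn^{-1/80}.\tag{18}$$

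Assertion i) follows from (17) and (18).

*Step 3: The envelope.* Suppose that $F_n\to F$. Then $m(F)\le\sigma^2$. Define a probability measure on $\mathcal P$ by

$$\nu_n=\sum_{j\le N}\frac j{n_N}\operatorname{Law}(G_j).$$

Its barycenter is $n_N^{-1}\sum_{k\le n_N}\operatorname{Law}(r_k)$. Testing against bounded Lipschitz functions and using (15) and $n_N/n\to1$, we see that this barycenter tends to $F$. So every subsequence has a further subsequence along which $\nu_n$ converges to some $\nu$ with barycenter $F$.

Fix $i$. We have $D_j\le D_i$ for $j\ge i$, and $D_j\le0\le D_i+K_i^2$ for $j<i$. Thus

$$\sum_{j\le N}\frac j{n_N}\mathrm ED_j(G_j)\le\int D_i\,d\nu_n+\frac{K_i^2n_i}{n_N}.$$

Since $D_i$ is bounded and upper semicontinuous, the upper limit of the right side along the subsequence is at most $\int D_i\,d\nu$. Let $i\to\infty$. By monotone convergence, (14), and (17), along this subsequence

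$$\limsup\big(\beta_n-m(F_n)\big)\le\int U\,d\nu-m(F)\le V(F)-m(F).\tag{19}$$

The last bound does not depend on the subsequence. With (18), this proves ii).

If the $v_k$ are i.i.d., then $G_j\to F$ in probability, by (15) and the law of large numbers. In that case $\nu$ is the point mass at $F$, and (19) proves the Remark.

*Step 4: Uniformity.* The constants in (15)–(18) are uniform over the problems in iii). If iii) failed, there would be an $\varepsilon>0$, sample sizes $n\to\infty$, and one problem for each such $n$ with $\beta_n\ge\sup_{\mathcal F}V+\varepsilon$. Along a subsequence, $F_n\to F\in\mathcal F$, and $m(F_n)\to m(F)$ by uniform integrability. Step 3 used only (15), (17), and $F_n\to F$, so it applies when the problem varies with $n$. Then (19) gives a contradiction. ∎

### Proof of Theorem 2

We use the van Trees inequality [19] in the following form. Suppose that the likelihood is absolutely continuous in a scalar parameter $t$, with zero-mean score and Fisher information at most $i_0$. Give $t$ the prior density $\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$. Then every estimate of $t$ has Bayes quadratic risk at least $(i_0+\pi^2/\eta^2)^{-1}$.

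Let $\nu$ attain the supremum in (4). Draw $G$ from $\nu$, and then draw $u_1,u_2,\dots$ i.i.d. from $G$, all independently of the inputs. This sequence is exchangeable with marginal law $F$.

For $a\ne0$, put $b=B^{-1}a$ and $\kappa=a^{\mathrm T}B^{-1}a$. Let $\theta=\theta_0+tb$ with $|t|\le\eta:=\delta/\|b\|$. Then $a^{\mathrm T}(\theta-\theta_0)=t\kappa$ and

$$y_k-\varphi_k^{\mathrm T}\theta_0=t\,\Delta_k^{\mathrm T}b+u_k .$$

Given $G$ with $U(G)>0$, this model satisfies the conditions above, with information $n\,b^{\mathrm T}Bb/U(G)=n\kappa/U(G)$. Apply the inequality conditionally on $G$ and integrate over $\nu$:

$$\sup_{\|\theta-\theta_0\|\le\delta}n\,\mathrm E\big(a^{\mathrm T}(\check\theta_n-\theta)\big)^2\ge\int_{\{U>0\}}\frac{\kappa^2\,\nu(dG)}{\kappa/U(G)+\pi^2/(n\eta^2)} .$$

By monotone convergence, the right side tends to $\kappa V(F)$. ∎

### Proof of Corollary 1

The upper bound follows from Theorem 1 iii), with $\mathcal F$ the set of laws on $[-C,C]$, and Proposition 1 c).

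For the lower bound, apply Theorem 2 to the squared-cosine law on $[-C+\varepsilon,C-\varepsilon]$. Take $\theta_0$ to be the center of $\Theta$, and take $\delta$ smaller than the radius of $\Theta$ with $\delta\|\mu\|\le\varepsilon$. The resulting noises belong to $\mathcal N_C$, and $V(F)=(C-\varepsilon)^2/\pi^2$. Now let $\varepsilon\to0$.

These noises are independent of the inputs. For each $\theta$, their risk is therefore an average of risks under deterministic sequences bounded by $C$. This proves the last assertion. ∎

### Proof of Theorem 3

i) By A) and B), the cross term between $v_k$ and $\varphi_k^{\mathrm T}w_k$ has zero mean. The normalized martingale in (9) thus has second-moment matrix at most

$$\mathrm E\{s^2(\varphi)g_*(\varphi)g_*(\varphi)^{\mathrm T}\}=J^{-1}.$$

The claim follows from (9).

ii) Fix $0<\tau<\sigma$. Take mutually independent $w_k\sim N(0,Q)$ and $u_k\sim N(0,\tau^2)$, independent of the inputs. Let $\theta_0$ be the center of $\Theta$. For $a\neq0$, put $b=J^{-1}a$, $\kappa=a^{\mathrm T}J^{-1}a$, $\theta=\theta_0+tb$, and $v_k=u_k-t\mu_*^{\mathrm T}b$. For $|t|\le\eta$ with $\eta$ small, B) holds and $\theta\in\Theta$.

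Given $\varphi_k$, the variable $y_k-\varphi_k^{\mathrm T}\theta_0$ is normal with mean $t(\varphi_k-\mu_*)^{\mathrm T}b$ and variance $\tau^2+\varphi_k^{\mathrm T}Q\varphi_k\ge(\tau/\sigma)^2s^2(\varphi_k)$. The information is therefore at most $n(\sigma/\tau)^2\kappa$. The van Trees inequality bounds the lower limit below by $(\tau/\sigma)^2\kappa$. Let $\tau\uparrow\sigma$.

iii) All functions here are evaluated at $\varphi$. Since $\mathrm E\{s^2g_0g_*^{\mathrm T}\}=J^{-1}$,

$$\mathrm E\{s^2g_0g_0^{\mathrm T}\}-J^{-1}=\mathrm E\{s^2(g_0-g_*)(g_0-g_*)^{\mathrm T}\}\ge0,$$

with equality only if $g_0=g_*$ almost surely. For symmetric $\Delta_1$,

$$\mathrm E\{s^2\Delta_1\Delta_1^{\mathrm T}\}=(\sigma^2+\mu^{\mathrm T}Q\mu)B+\mathrm E\{\Delta_1\Delta_1^{\mathrm T}Q\Delta_1\Delta_1^{\mathrm T}\}\le R .$$

So $\mathrm E\{s^2g_0g_0^{\mathrm T}\}\le B^{-1}RB^{-1}$. Finally, by (2), the matrix $X=S-B^{-1}RB^{-1}$ solves

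$$(\Gamma B-I/2)X+X(B\Gamma-I/2)=(\Gamma-B^{-1})R(\Gamma-B^{-1})\ge0 .$$

The Hurwitz condition and Lyapunov's lemma give $X\ge0$. ∎
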